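# Nearly Dimension-Free Change Point Detection in the Gaussian Matrix-log Mean Model, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic brain connectivity is often recorded as a sequence of $n$ symmetric positive definite $m\times m$ matrices. Lin, Kong and Sun (2019) proposed a matrix-log mean model with heterogeneous noise for such data. They recovered all change points when $\delta^2L\gtrsim\sigma^2(d+\log n)$, where $\delta$ is the smallest jump, $L$ the smallest spacing, $\sigma$ the noise level and $d=m(m+1)/2$. We determine how far this condition can be weakened when the tangent errors are independent standard Gaussian matrices, $n\ge3L$, and $L$ exceeds a polylogarithmic bound. Matching upper and lower bounds give the minimax threshold for $\delta^2L$ up to absolute constants. At a fixed noise level and a fixed small error probability, it has order $\sqrt{\log(n/L)\log\log d}+\log(n/L)$ for large $d$. With no restriction on the means, and hence on the noise level, $\log\log d$ is replaced by $\log d$. The gain comes from the information that the heterogeneous noise carries about the mean.

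**Keywords**: change point, Log-Euclidean metric, minimax lower bound, sure coverage property.

## 1 Introduction

Functional connectivity is commonly summarized by a symmetric positive definite (SPD) matrix with one row for each brain region. Finer parcellations give larger matrices, so it matters how the difficulty of finding changes grows with their size. Lin, Kong and Sun (2019) studied this problem under the model
$$\log Y_i=\log\mu_i+\log'_{\mu_i}\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $\log'_\mu$ is the differential of the matrix logarithm. They established sure coverage of the change points by a local scan when
$$\delta^2L\ge16\sigma^2(d+2\sqrt d+2\log n+2\log\log n),\tag{2}$$
and concluded that larger matrices make detection harder.

Their scan compares averages of the $\log Y_i$. However, the distinguishing feature of (1) is that the noise covariance also depends on $\mu_i$. We show that this removes almost all of the cost of dimension.

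Suppose that the $\varepsilon_i$ are independent standard Gaussian matrices, as in their simulations, that $n\ge3L$, and that $L$ is at least polylogarithmic in the sense of Assumption 1. For an error probability $\alpha\le1/10$, put $t=\log\{n/(\alpha L)\}$ and $\bar\sigma=\min(\sigma,1)$. We prove that the smallest value of $\delta^2L$ allowing sure coverage has order
$$r_*=\sqrt{d_*t}+\bar\sigma^2t,\qquad d_*=\min\big[\log\{1+\log(1+d\sigma^4)\},\ \log(1+d)\big].\tag{3}$$
Three cases are worth displaying.

| Noise level | Order of the threshold |
|---|---|
| $\sigma^2\le1/m$ | $\sigma^2(\sqrt{dt}+t)$ |
| $\sigma$ fixed, $m$ large | $\sqrt{t\log\log d}+t$ |
| unrestricted | $\sqrt{t\log(1+d)}+t$ |

No bound is placed on the condition numbers of the $\mu_i$, and $m$ may be much larger than $n$.

### 1.1 Related Literature

Sure coverage by local scans was studied by Niu and Zhang (2012). For Euclidean means in isotropic Gaussian noise, Liu, Gao and Samworth (2021) found the minimax rate for a single change. Pilliat, Carpentier and Verzelen (2023) found the threshold $\sigma^2(\sqrt{dt}+t)$ for multiple dense changes. This is the natural benchmark for improving (2), and (3) is of smaller order whenever $\sigma^2m\to\infty$. Moen (2024) treated unstructured covariance changes, while Dubey and Müller (2020) and Zhang, Zhu and Shao (2026) treated data in metric spaces. None of these works uses the link between mean and covariance in (1).

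The closest work in method concerns the matrix normal model, where the columns of one observation act as many samples. Franks, Oliveira, Ramachandran and Walter (2021) obtained estimation bounds there that are free of condition numbers. Our pilot iteration resembles the flip-flop algorithm for that model (Dutilleul, 1999), although the covariance in (1) is not a Kronecker product. We also borrow the use of inner products between independent observations (Chen and Qin, 2010) and spectral averaging (Wegner, 1981). The lower bound uses the standard second moment method (Ingster and Suslina, 2003) with a new multiscale prior.

## 2 Geometric Interpretation

Identify $m\times m$ matrices with $\mathbb R^m\otimes\mathbb R^m$, so that $(S\otimes S')U=SUS'^{\mathrm T}$. For symmetric $A,B$ with spectral projections $P_x^A,P_y^B$, write $g(A,B)=\sum g(x,y)P_x^A\otimes P_y^B$. We use the same notation for three arguments. If $A=\log\mu$, then
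$$\log'_\mu=s(A,A),\qquad s(x,y)=\frac{x-y}{e^x-e^y}.$$
The kernel $s$ is decreasing and convex in each argument, and
$$\frac12\le\frac{s(x,y)e^{x\vee y}}{1+|x-y|}\le1,\qquad-\partial_x\log s(x,y)=\psi(x-y),\qquad\psi(z)=\frac1{1-e^{-z}}-\frac1z.\tag{4}$$
Here $\psi(z)$ is the mean of the density proportional to $e^{z\xi}$ on $[0,1]$. It is increasing, $\psi(z)+\psi(-z)=1$, and $|(\log\psi)'|\le1$. Also $\psi(-|z|)\asymp(1+|z|)^{-1}$ and $\psi'(z)\lesssim(1+|z|)^{-2}$.

These facts give an informal explanation of (3). Moving the $j$th smallest eigenvalue of $A$ changes at least $j$ noise variances appreciably. The $(j,k)$ entry of $A$ is therefore observed with effective variance at most of order $1/(j\vee k)$. The squares of these variances add up to order $\log m$.

A bound on $\sigma$ confines the eigenvalues with appreciable noise to an interval of length about $\log(\sigma^2m)$. Since $\psi$ decays slowly, eigenvalues in this interval carry information about one another. Only about $\log\log(\sigma^2m)$ dyadic ranges of $j$ then remain difficult.

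## 3 Methodology

### 3.1 The Gaussian Matrix-log Mean Model

Throughout, the $\varepsilon_i$ are independent copies of a symmetric matrix $Z$ whose coefficients in a Frobenius-orthonormal basis are independent $N(0,1)$. Thus $X=\log Y$ has the law of
$$A+W_A,\qquad W_A=s(A,A)Z.$$
The subgaussian parameter of $W_A$ is $\|\mu^{-1}\|$, where $\|\cdot\|$ is the operator norm.

For $\sigma\in(0,\infty]$, let $\Theta(n,L,\delta,\sigma)$ consist of the piecewise constant sequences with $\|\mu_i^{-1}\|\le\sigma$, all segments of length at least $L$, and all jumps $\|\log\mu_{\tau+1}-\log\mu_\tau\|_F\ge\delta$. The change points are $\tau_1<\dots<\tau_J$, with $J\ge0$ unknown.

Put
$$\lambda=\lambda_0+t+\log m+\log(\sigma\vee1),\qquad\eta=\lambda^{-k_0},$$
omitting the last term of $\lambda$ if $\sigma=\infty$. The constants $K_0$ (introduced below), $k_0$ and $\lambda_0$ are absolute and are chosen large, in this order.

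We write $\lesssim$ for inequality up to an absolute constant and $\lessapprox$ for inequality up to a factor $\lambda^C$. The symbol $\mathsf o$ denotes a quantity bounded by $\lambda^C\eta^c$. Here $C,c>0$ do not depend on $k_0$, so each of the finitely many occurrences of $\mathsf o$ can be made smaller than any prescribed power of $1/\lambda$. Finally, $d_T(G,G')$ is the least $\epsilon$ with $e^{-\epsilon}G'\preceq G\preceq e^\epsilon G'$.

### 3.2 Construction of the Features

We first rescale the rows and columns of the noise so that no small set of entries dominates.

A *design* consists of numbers $u_1\le\dots\le u_m$ and a smooth function $\omega>0$ with $0\le(\log\omega)'\le4\lambda^{-2}$ and $|(\log\omega)''|\le1$, subject to a balance condition. Define
$$\gamma(x)=\frac12\sum_l\omega(u_l)s(x,u_l)^2+\frac12\omega(x)e^{-2x},\qquad p(x,y)=\frac{\omega(y)s(x,y)^2}{\gamma(x)}.$$
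Put $p_{jl}=p(u_j,u_l)$, $\pi_j=\max_lp_{jl}$ and $\bar p_{jl}=(1+1_{j=l})p_{jl}/2$, so that $\sum_l\bar p_{jl}=1$. The balance condition is that each $j$ has a set $I_j$ of at least $j/8$ integers in $[j/8,j]$ with
$$p_{jl}\ge\lambda^{-7}\pi_j\qquad(l\in I_j).\tag{5}$$

Let $A$ have eigenvalues $a_1\le\dots\le a_m$. A *frame* for $A$ is a design together with SPD matrices $G,\Omega$ such that
$$\max_j|a_j-u_j|=\mathsf o,\qquad d_T\{G,\gamma(A)\}=\mathsf o,\qquad d_T\{\Omega,\omega(A)\}=\mathsf o.$$
Lemma S.5 constructs a pilot procedure which, given two samples, either declares a change or returns a frame for both means. We work in an eigenbasis of $G$, ordered by decreasing eigenvalue.

For $\sigma=\infty$, set $q=m$ and $w=0$. For $1/m\le\sigma^2<\infty$, set $K=K_0+\log(\sigma^2m)$ and $u_*=K-\log\sigma$. Let $q$ maximize $je^{-(u_j-u_*)_+/2}$, except that $q=0$ if the maximum is at most $\sigma^{-2}$. Then set $w=\max(\sigma^{-2},q/K^3)$.

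Call a row $j$ *low* if $j\le w$, *middle* if $w<j\le q$, and *high* otherwise. Define
$$v_j=\frac{1_{j\le q}}{j+w}+\frac1{\lambda j},\qquad\kappa_j=\min\{\lambda,\sqrt{v_j/\pi_j}\},\qquad\mathcal E_{jk}=\{l\le j:\ p_{jl}\wedge p_{kl}\ge\lambda^{-32}/j\}.$$
For $z\in\mathbb R^m$, put $e_{jl}(z)=\psi_{jl}z_j+\psi_{lj}z_l$, where $\psi_{jl}=\psi(u_j-u_l)$.

From a pair of observations $X,X'$, form
$$W=(X-X')/\sqrt2,\qquad V=G^{-1/2}W\Omega^{1/2},\qquad\hat Z_{jl}=V_{jl}/\sqrt{p_{jl}}.$$
The feature vector $F=(F^0,F^1,F^2,F^3)$ has components
$$F^1_{jk}=\kappa_j\sum_lV_{jl}V_{kl}\quad(k\le j),\qquad F^2_{jk}=v_j\sum_{l\in\mathcal E_{jk}}\hat Z_{jl}\hat Z_{kl}\quad(k<j),$$
$$\langle z,F^3\rangle=\sum_jv_j\sum_{l\in\mathcal E_{jj}}e_{jl}(z)\hat Z_{jl}^2\qquad(z\in\mathbb R^m).$$
For $k\le j$ with $j$ low or high, set
$$F^0_{jk}=\begin{cases}(K/q)\sum_{q/2<l\le q}\hat Z_{lj}\hat Z_{lk},&j\text{ low and }w>\sigma^{-2},\\ X_{jk},&\text{otherwise.}\end{cases}$$
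If $\sigma^2<1/m$, we skip the pilot and take $F=X$.

### 3.3 A Local Scan Procedure

Divide time into blocks of length $N=\lfloor L/10\rfloor$, and compare blocks $i-1$ and $i+1$ as follows. Run the pilot on the differences $W$ formed from the first half of each block. From the rest of each block, form two disjoint groups of $\lfloor N/8\rfloor$ disjoint pairs. For each group, subtract the right average of $F$ from the left average, obtaining $U_1$ and $U_2$.

Flag the time $iN$ if the pilot declares a change or if
$$\langle U_1,U_2\rangle>C_1r_*/N,$$
where $C_1$ is a large absolute constant. Split the flagged times into clusters at gaps exceeding $5N$, and report one time from each cluster. The procedure uses $L$, $\sigma$ and $\alpha$, but not $\delta$.

## 4 Minimax Theory

Both theorems concern the Gaussian model of Section 3.1, with $n\ge3L$, $0<\alpha\le1/10$, and $r_*$ as in (3). The upper bound needs enough observations for the pilot.

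**Assumption 1.** $L\ge\lambda^{C_2}$, where $C_2$ is a sufficiently large absolute constant.

**Theorem 1.** *There is an absolute constant $C$ such that, if Assumption 1 holds and $\delta^2L\ge Cr_*$, then the procedure of Section 3.3 satisfies*
$$\inf_{\Theta(n,L,\delta,\sigma)}\Pr\big(\hat J=J,\ |\hat\tau_j-\tau_j|<L/5\text{ for all }j\big)\ge1-\alpha.$$

The next theorem shows that this signal condition is needed even to count the changes.

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $L\ge t$ and $0<\delta^2L\le cr_*$, then every estimator $\hat J$ satisfies*
$$\sup_{\Theta(n,L,\delta,\sigma)}\Pr(\hat J\ne J)>\alpha.$$

The proofs are in the appendix.

**Remark 1.** The term $\sigma^2d$ in (2) is necessary for the original scan with its stated tuning. If $\mu_i\equiv\sigma^{-1}I$, its squared statistic has law $4\sigma^2\chi_d^2/L$ and is compared with $\delta^2/4$.

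**Remark 2.** The theorem of Lin, Kong and Sun (2019) allows arbitrary subgaussian errors. That class contains the homoscedastic Gaussian model for $\log Y_i$, where the Euclidean lower bound applies. Some restriction on the tangent errors is therefore unavoidable in Theorem 1.

## 5 Discussion

With standard Gaussian tangent errors and at least polylogarithmic spacing, the heterogeneous noise in (1) makes change point detection nearly dimension-free. The lower bound shows that the remaining factors $\sqrt{\log\log d}$ and $\sqrt{\log d}$ cannot be removed. They come from means whose eigenvalues form separated groups of geometrically increasing size.

The procedure is intended to establish the threshold. The exponent $C_2$ is large, and we do not show that the pilot's search for a design runs in polynomial time. Shorter segments and unknown tangent error covariances remain open.

# Appendix

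## S.1 Preliminary

Call a function of constant sign *log-Lipschitz* if the logarithm of its modulus is $C$-Lipschitz. For positive functions, this property is preserved by products, quotients, sums, averages and maxima. Write $g[x,x']$ for a divided difference, and $s[x,x';y]$ for that of $s(\cdot,y)$. Since $g[x,x']$ is an average of $g'$, it is log-Lipschitz whenever $g'$ is. In particular, $s[x,x';y]$ is log-Lipschitz.

**Lemma S.1.** *Every design has the following properties.*

*(a) The function $\gamma'$ is log-Lipschitz, and $\phi=-\log\gamma$ satisfies $c/\lambda\le\phi'\le2$ and $|\phi''|\le C$. Moreover, $\sum_{l:u_l>u_j+2\lambda}\bar p_{jl}\le1/4$.*

*(b) $p_{jl}\lesssim\lambda^7/(j\vee l)$.*

*(c) If $y\le x'\le x\vee y$, then $p(x',y)\ge p(x,y)/(1+|x-y|)^2$.*

*Proof.* For $y\ge x$, we have $\partial_y\log\{\omega(y)s(x,y)^2\}\le-1/2$. Hence
$$\omega(y)s(x,y)^2\le\omega(x)e^{-2x}e^{-(y-x)/2}.\tag{S.1}$$
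The terms with $u_l>x+2\lambda$ therefore form at most a fraction $me^{-\lambda}$ of $\gamma(x)$. Every other term has logarithmic derivative in $[-2,-c/\lambda]$. All terms have logarithmic derivative in $[-2,0)$ and a log-Lipschitz derivative. This proves (a).

Summing (5) over $I_j$ gives $\pi_j\le16\lambda^7/j$. Since $p_{jl}$ decreases for $l\ge j$, also $p_{jl}\le2/(l-j+1)$ there. This proves (b).

For (c), combine (4) with $s(x',y)\ge e^{-x'}$, $\gamma(x')\le e^{2(x-x')_+}\gamma(x)$ and $(x-x')_+=(x\vee y)-x'$. ∎

The next lemma collects perturbation bounds. Part (b) is a version of a bound of Mathias (1997), and (c) is an elementary estimate of the type studied by Aleksandrov and Peller (2010).

**Lemma S.2.** *(a) Let $g$ be nondecreasing, Lipschitz, and constant on each side of a compact interval. Let $\tilde g$ be its convolution with the logistic density. If $d_T(e^S,e^{S'})\le\epsilon$, then*
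$$\tilde g(S'-\epsilon I)\preceq\tilde g(S)\preceq\tilde g(S'+\epsilon I).$$

*(b) If $d_T(G,G')=\mathsf o$, then $\|G^{-1/2}G'^{1/2}-I\|=\mathsf o$.*

*(c) Let $\mathbf S,\mathbf S'$ be tuples of at most three symmetric matrices with $\|S_i-S_i'\|\le\epsilon\le1$. Suppose that $g$ is bounded by $b$ and $b$-Lipschitz, or that it is log-Lipschitz and bounded by $b$ on the product of the spectra of $\mathbf S$. Then $\|g(\mathbf S)-g(\mathbf S')\|\lesssim b\sqrt\epsilon$.*

*Proof.* (a) The function $\tilde g(x)=g(-\infty)+\int e^x(e^x+e^y)^{-1}dg(y)$ is an operator monotone function of $e^x$.

(b) The matrix $I+D=G^{-1/2}G'^{1/2}$ has real eigenvalues, so $D$ is triangular in some orthonormal basis. Also $\|D+D^{\mathrm T}+DD^{\mathrm T}\|=\mathsf o$. Triangular truncation increases the operator norm by at most a factor $C\log(em)$ (Kwapień and Pełczyński, 1970). Thus $\|D\|\le C\lambda(\mathsf o+\|D\|^2)$. This holds along the whole segment from $G$ to $G'$, which starts at $D=0$. Continuity gives the claim.

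(c) Truncating $|g|$ at $Cb$ reduces the second case to the first. Choose a smooth $\varphi$ supported in the ball of radius $\sqrt\epsilon$, with $\|\varphi\|_2=1$ and $\|\nabla\varphi\|_2\lesssim\epsilon^{-1/2}$. The map $J_{\mathbf S}z=\{\varphi(\mathbf S-y)z\}_y$ is an isometry into $L^2$, and $\|J_{\mathbf S}^*gJ_{\mathbf S}-g(\mathbf S)\|\le b\sqrt\epsilon$. Plancherel's theorem and $\|e^{i\xi\cdot\mathbf S}-e^{i\xi\cdot\mathbf S'}\|\le\epsilon\|\xi\|_1$ give $\|J_{\mathbf S}-J_{\mathbf S'}\|\lesssim\sqrt\epsilon$. ∎

For a centred Gaussian matrix $U$, let $\mathcal N(U)$ be the least $b$ such that
$$\operatorname{Cov}U\preceq S\otimes I,\qquad\operatorname{Cov}U\preceq I\otimes S'$$
for some $S,S'\succeq0$ of trace at most $b^2$. This quantity is invariant under transposition. Each row of $U$ has mean squared length at most $\mathcal N(U)^2$, and
$$\|\operatorname{Cov}U\|_F^2\le\operatorname{tr}\{(S\otimes I)(I\otimes S')\}\le\mathcal N(U)^4.\tag{S.2}$$

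**Lemma S.3.** *Let $U,U'$ be jointly Gaussian and centred. Let $T(U,U')_{jk}=\sum_l\chi_{jkl}U_{jl}U'_{kl}$, where $|\chi_{jkl}|\le1$. Then*
$$\|\mathrm ET(U,U')\|_F\le(\mathrm E\|U\|_F^2)^{1/2}\mathcal N(U'),\qquad\|\operatorname{Cov}T(U,U')\|_F\le2\mathcal N(U)^2\mathcal N(U')^2.$$
*The first bound also holds with $U$ and $U'$ exchanged on its right side.*

*Proof.* Let $\|Q\|_F=1$ and $Q_l=(\chi_{jkl}Q_{jk})_{jk}$. Writing $U_l$ for a column, we have $\langle Q,T\rangle=\sum_l\langle U_l,Q_lU'_l\rangle$. If $\operatorname{Cov}U'\preceq I\otimes S'$, then $\mathrm E\|Q_lU_l'\|^2\le S'_{ll}$. Cauchy–Schwarz gives the first bound.

Wick's formula writes $\operatorname{Cov}(T_{jk},T_{j'k'})$ as two sums over $(l,l')$ of products of covariances. Applying Cauchy–Schwarz to each sum gives
$$\|\operatorname{Cov}T\|_F\le\|\operatorname{Cov}U\|_F\|\operatorname{Cov}U'\|_F+\|\operatorname{Cov}(U,U')\|_F^2.$$
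The second term is at most the first. Now use (S.2). ∎

## S.2 Proofs

Fix a frame. Put $\hat A=\operatorname{diag}(u_j)$, $\rho=\sqrt p$, $V_A=G^{-1/2}W_A\Omega^{1/2}$ and $V_0=\rho(\hat A,\hat A)Z$. With $r=|\phi(x)-\phi(x')|$, define
$$\theta(x,x')=\frac{-\gamma[x,x']}{\sqrt{\gamma(x)\gamma(x')}}=\frac{2\sinh(r/2)}{|x-x'|}.$$
By Lemma S.1(a), $\theta$ is log-Lipschitz, $\theta(x,x)\le2$, and
$$\theta(x,x')\gtrsim\frac1\lambda\max\Big\{e^{r/4},\frac{e^{r/2}}{1+|x-x'|}\Big\}.\tag{S.3}$$
Subscripts denote evaluation at the $u_j$.

**Lemma S.4.** *(a) For a frame for $A$, we have $\|A-\hat A\|=\mathsf o$, $\mathcal N(V_0)\lessapprox1$ and $\mathcal N(V_A-V_0)=\mathsf o$.*

*(b) For a common frame for $A$ and $B$, define $\Xi=G^{-1/2}\{\gamma(B)-\gamma(A)\}G^{-1/2}$, $H_{jk}=\Xi_{jk}/\theta_{jk}$ and*
$$\dot V_{jl}=\sqrt{\omega_l/\gamma_j}\sum_i\big(H_{ji}s[u_j,u_i;u_l]Z_{il}+H_{li}s[u_l,u_i;u_j]Z_{ji}\big).$$
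*Using the same $Z$ throughout, we have $\mathrm E\|\dot V\|_F^2\lessapprox\|\Xi\|_F^2$ and*
$$\|A-B-H\|_F+(\mathrm E\|V_A-V_B-\dot V\|_F^2)^{1/2}\le\mathsf o\,\|\Xi\|_F.$$

*Proof.* (a) Comparing ordered eigenvalues gives $d_T\{G,\gamma(\hat A)\}=\mathsf o$. Hence $d_T\{\gamma(A),\gamma(\hat A)\}=\mathsf o$, and so $\|\phi(A)-\phi(\hat A)\|=\mathsf o$. Let $g=\phi^{-1}$, made constant beyond the spectra of these two matrices. It is $C\lambda$-Lipschitz, and $|g-\tilde g|\lesssim\lambda$. Applying Lemma S.2(a) to $\tilde g$ and Lemma S.2(c) to $g-\tilde g$ gives $\|A-\hat A\|=\mathsf o$.

The function $\nu(y)=\max_j\{\rho(u_j,y)\vee\rho(y,u_j)\}$ is log-Lipschitz, and $\|\nu(\hat A)\|_F\lessapprox1$ by Lemma S.1(b). Let $O_{jk}$ be the inner products between the eigenvectors of $A$ and $\hat A$. Every row and column sum of $O_{jk}^2(a_j-u_k)^2$ is at most $\|A-\hat A\|^2$. Therefore
$$\|\nu(A)-\nu(\hat A)\|_F^2\lesssim\sum_{jk}O_{jk}^2(a_j-u_k)^2\{\nu(a_j)^2+\nu(u_k)^2\}=\mathsf o.\tag{S.4}$$
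By Lemma S.2(b), $M_A=G^{-1/2}\gamma(A)^{1/2}$ and $N_A=\Omega^{1/2}\omega(A)^{-1/2}$ are within $\mathsf o$ of $I$. With $\rho_1(x,y)=\rho(x,y)/\nu(y)$,
$$V_A=\{I\otimes N_A\nu(A)\}\,(M_A\otimes I)\rho_1(A,A)Z.$$
The matrix $N_A\nu(A)$ is within $\mathsf o$ of $\nu(\hat A)$ in Frobenius norm. By Lemma S.2(c), the operator that follows it is within $\mathsf o$ of the contraction $\rho_1(\hat A,\hat A)$. This gives the required covariance bounds of the form $I\otimes S'$. Factoring out $\nu(x)$ instead gives those of the form $S\otimes I$.

(b) Let $\Xi'=\gamma(A)^{-1/2}\{\gamma(B)-\gamma(A)\}\gamma(B)^{-1/2}$. Then $\Xi=M_A\Xi'M_B^{\mathrm T}$ and
$$P_x^A\Xi'P_{x'}^B=(x-x')\theta(x,x')P_x^AP_{x'}^B.$$
Thus $A-B=(1/\theta)(A,B)\Xi'$. Lemma S.2(c) and (S.3) give the bound on $A-B-H$.

Next split $s(A,A)-s(B,B)$ at $s(B,A)$. The operator sending $Z$ to $V_A-V_B$ becomes
$$\begin{aligned}&(M_A\otimes N_A)\sum g_1(x,x',y)\,P_x^A\Xi'P_{x'}^B\otimes P_y^A\nu(A)\\&\quad+(M_B\otimes N_A)\sum g_2(x,y,y')\,P_x^B\nu(B)\otimes P_y^A\Xi'P_{y'}^B,\end{aligned}$$
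where
$$g_1=\sqrt{\frac{\omega(y)}{\gamma(x)}}\frac{s[x,x';y]}{\theta(x,x')\nu(y)},\qquad g_2=\sqrt{\frac{\omega(y)}{\gamma(x)}}\frac{s[y,y';x]}{\theta(y,y')\nu(x)}.$$
Both functions are log-Lipschitz. They are $O(\lambda)$ on the spectrum of $\hat A$, by (S.3) and the bounds
$$|s[x,x';y]|\lesssim\frac{s(x,y)+s(x',y)}{1+|x-x'|},\qquad\Big|\log\frac{\omega(y)}{\omega(y')}\Big|\le|\phi(y)-\phi(y')|.$$
The first sum is $g_1(A,B,A)$ acting on three of the four indices of the tensor $\Xi'\otimes\nu(A)$. The second sum has the same form.

By Lemma S.2(c) and (S.4), we may therefore replace $A,B$ by $\hat A$, $\Xi'$ by $\Xi$, and $M_A,M_B,N_A$ by $I$. The Frobenius error is $\mathsf o\|\Xi\|_F$. The resulting operator sends $Z$ to $\dot V$ and has Frobenius norm $\lessapprox\|\Xi\|_F$. Since $\operatorname{Cov}Z\preceq I$, the claims follow. ∎

**Lemma S.5.** *There is a procedure using $\lambda^C\eta^{-2}$ independent copies of each of $W_A$ and $W_B$ with the following property. For all symmetric $A,B$, with probability at least $1-e^{-\lambda}$, it either correctly declares $A\ne B$ or returns a common frame for $A$ and $B$.*

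*Proof.* Each step and each round uses fresh observations.

*Step 1: a crude estimate.* Work in an eigenbasis of $A$ and write $W=W_A$. Let $W^{(j)}$ be the minor without row and column $j$, and let $b$ be the off-diagonal part of column $j$. For $y>0$, the resolvent $\mathcal G=(W-iy)^{-1}$ satisfies
$$\mathcal G_{jj}=(W_{jj}-iy-\zeta)^{-1},\qquad\zeta=b^{\mathrm T}(W^{(j)}-iy)^{-1}b,\qquad\operatorname{Im}\zeta\ge0.$$
The entry $W_{jj}$ is independent of $\zeta$ and has density at most $e^{a_j}$. Integrating over it gives
$$\mathrm E\{y^2(W^2+y^2)^{-1}\}_{jj}=y\,\mathrm E\operatorname{Im}\mathcal G_{jj}\le\min(1,\pi ye^{a_j}).$$
Integration against $y^{-3/2}dy$ yields $\mathrm E(|W|^{-1/2})_{jj}\lesssim e^{a_j/2}$. The same bound applies to $W^{(j)}$. Since $|x-iy|\ge\sqrt{|x|y}$, (4) gives
$$\mathrm E|\zeta|\lesssim y^{-1/2}\sum_ls(a_j,a_l)^2e^{a_l/2}\lesssim my^{-1/2}e^{-3a_j/2}.$$
Now $\{W^2(W^2+y^2)^{-1}\}_{jj}=\operatorname{Re}\{(W_{jj}-\zeta)\mathcal G_{jj}\}$ and $|\mathcal G_{jj}|\le1/y$. The expectation of this entry is thus $\lesssim\min(1,me^{-a_j}/y)$. Integration against $y^{-1/2}dy$ yields $\mathrm E(|W|^{1/2})_{jj}\lesssim me^{-a_j/2}$.

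Apply Markov's inequality to $\operatorname{tr}(e^{\pm A/2}|W|^{\pm1/2})$. With probability at least $1-2e^{-2\lambda}$, we get $d_T(|W|^{1/2},e^{-A/2})\le5\lambda$.

Declare a change if $d_T(|W_A|^{1/2},|W_B|^{1/2})>10\lambda$. Otherwise $G=G_0=|W_A|^{1/2}$ satisfies
$$d_T\{G,e^{-\phi_M(M)}\}\le\epsilon\qquad(M=A,B),\tag{S.5}$$
with $\epsilon=15\lambda$ and $\phi_M(x)=x/2$.

*Step 2: balancing.* Suppose that (S.5) holds with $\epsilon\le15\lambda$, for smooth functions $\phi_M$ that obey the derivative bounds in Lemma S.1(a) and coincide if $A=B$.

Let $y_1\le\dots\le y_m$ be the eigenvalues of $-\log G$. Put $z_i=y_{2^i\wedge m}$ for $i\ge0$, and $\ell=\lambda^2$. Define a continuous function $\omega_0$, constant on each side of $[y_1,y_m]$, by $\omega_0(y_1)=1$ and
$$(\log\omega_0)'(y)=\frac2{\ell+z_{i+2}-y}\qquad(z_i<y<z_{i+1}).$$
Let $2^i\le j<2^{i+1}$ with $i\ge2$. On $[y_1,y_j]$, the function $\omega_0(y)^{1/2}(\ell+y_j-y)$ increases up to $z_{i-1}$ and decreases afterwards. On $[z_{i-2},z_{i-1}]$ and on $[z_{i-1},z_i]$, its ratio to its maximum is at least
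$$\frac{\ell+z_i-z_{i-1}}{\ell+y_j-z_{i-1}}\qquad\text{and}\qquad\frac{\ell+y_j-z_i}{\ell+y_j-z_{i-1}},$$
respectively. One of these is at least $1/2$. Take $I_j$ to be the corresponding range of indices, $[2^{i-2},2^{i-1}]$ or $[2^{i-1},2^i]$. For $j<4$, take a single maximizing index.

Let $\tilde\omega_0$ be the logistic smoothing of $\omega_0$. Then $\tilde\omega_0\asymp\omega_0$ and $|\tilde\omega_0''|\le\tilde\omega_0'\le2\tilde\omega_0/\ell$. Put $\Omega=\tilde\omega_0(-\log G)$ and $\omega_M=\tilde\omega_0\circ\phi_M$.

If $a_l$ are the eigenvalues of $M$, then $|y_l-\phi_M(a_l)|\le\epsilon$. Hence $\omega_M(a_l)\asymp\omega_0(y_l)$ and, for $l\le j$,
$$(1+a_j-a_l)/\lambda\lesssim\ell+y_j-y_l\lesssim\lambda^2(1+a_j-a_l).$$
By (4) and (S.1), the pair $(a,\omega_M)$ satisfies (5), so it is a design. Call it the true design of $M$, and write $\gamma_M$ for its function $\gamma$.

Lemma S.2(a) gives $d_T\{\Omega,\omega_M(M)\}\le2\epsilon/\ell$. Since $\mathrm E\{W_M\omega_M(M)W_M\}=\gamma_M(M)$, it follows that
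$$d_T\{\mathrm E(W_M\Omega W_M),\gamma_M(M)\}\le2\epsilon/\ell.$$

To estimate this expectation, let $U=\gamma_M(M)^{-1/2}W_M\Omega^{1/2}$. We have $\mathrm EUU^{\mathrm T}\succeq I/2$, and $\|\mathrm EUU^{\mathrm T}\|\vee\|\mathrm EU^{\mathrm T}U\|\le\lambda^9$ by Lemma S.1(b). We use two inequalities of Tropp (2012, Theorems 1.5 and 1.3). The first gives $\Pr(\|U\|\ge x)\le2m\exp\{-x^2/(2\lambda^9)\}$. The second says that an average of $N_0$ independent centred symmetric matrices of norm at most $b$ has norm at least $x$ with probability at most $2m\exp\{-N_0x^2/(8b^2)\}$.

Truncate at $\|U\|^2\le\lambda^{11}$ and take $N_0=\lceil\lambda^{24}\eta^{-2}\rceil$. The probability and bias of truncation are $O(e^{-\lambda^2/4})$. Thus, except with probability $e^{-2\lambda}$, the sample average of $W_M\Omega W_M$ is within $\eta$ of its expectation in $d_T$.

Declare a change if the two averages are more than $2(2\epsilon/\ell+\eta)$ apart. Otherwise replace $G$ by the average for $A$. Then (S.5) holds with $\phi_M=-\log\gamma_M$ and with $\epsilon$ replaced by $6\epsilon/\ell+3\eta$. After $k_0+1$ rounds, $G$ and $\Omega$ are within $5\eta$ of $\gamma_M(M)$ and $\omega_M(M)$. Together with the true design of $M$, they form a frame for $M$.

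*Step 3: estimating the design.* Let $\hat p^M_{jl}$ be the sample second moment of $(V_M)_{jl}$ from $N_0$ observations. By Lemma S.4(a) and chi-square concentration, except with probability $e^{-2\lambda}$,
$$\max_j\sum_l|\hat p^M_{jl}-\bar p^M_{jl}|\le\epsilon_1$$
for a fixed tolerance $\epsilon_1=\lambda^C\eta^c\ge5\eta$. Declare a change if $\hat p^A$ and $\hat p^B$ differ by more than $2\epsilon_1$ in this norm.

Otherwise return $G$, $\Omega$ and any design that *fits*, in the following sense.

- The numbers $\log\gamma(u_j)$ and $\log\omega(u_j)$ are within $4\epsilon_1$ of the correspondingly ordered eigenvalues of $\log G$ and $\log\Omega$.
- Each row of $\bar p$ is within $4\epsilon_1$ of that of $\hat p^A$ in $\ell_1$.
- Each $u_j$ is within $31\lambda$ of the $j$th smallest eigenvalue of $-2\log G_0$.

Both true designs fit with strict inequalities. Fitting and the features depend only on the vector $(u_j,\omega(u_j))_j$, so a measurable choice can be made from a countable dense set of such vectors.

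We claim that any two fitting designs satisfy $\|u-u'\|_\infty=\mathsf o$. Put $h=u-u'$, $\epsilon=8\epsilon_1$ and $D=\epsilon^{-1/8}$, and note that $\|h\|_\infty\le62\lambda$. Call $(j,l)$ good if $|\bar p'_{jl}/\bar p_{jl}-1|\le\sqrt\epsilon$. In each row, the other pairs have $\bar p$-mass at most $D^{-4}$. For a good pair, the mean value theorem applied to $\log s$ gives
$$|\beta h_j+(1-\beta)h_l|\le C\sqrt\epsilon,\qquad\beta=\psi\{u_j-u_l+O(\lambda)\}.\tag{S.6}$$
If row $j$ has a good pair with $u_l\le u_j-D$, then $1-\beta\lesssim1/D$. In this case $|h_j|\lesssim\sqrt\epsilon+\lambda/D$.

Otherwise, by Lemma S.1(a), the good indices with $u_j-D<u_l\le u_j+2\lambda$ carry mass at least $1/2$. Some set $I$ of them, with all $u_l$ in one unit interval, carries mass $\gtrsim1/D$. Fix $l'\in I$. By Lemma S.1(c) with $x'=y=u_l$ and the log-Lipschitz property of $p$, the set $I$ has mass $\gtrsim D^{-3}$ in row $l'$. So there is an $l\in I$ for which $(j,l)$, $(j,l')$ and $(l',l)$ are all good.

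For the first two pairs, $\beta\gtrsim1/\lambda$. If $h_j>C'\lambda\sqrt\epsilon$ with $C'$ large, then (S.6) forces $h_l,h_{l'}<-C\sqrt\epsilon$. This contradicts (S.6) for the third pair. Negative $h_j$ is treated in the same way, which proves the claim.

The returned functions $\gamma,\omega$ therefore agree with $\gamma_M,\omega_M$ on the spectrum of $M$ up to factors $e^{\mathsf o}$. Hence the output is a frame for both matrices. The exceptional probabilities add up to at most $e^{-\lambda}$. ∎

**Lemma S.6.** *Let $\sigma^2\ge1/m$ and $\|e^{-A}\|,\|e^{-B}\|\le\sigma$, and fix a common frame for $A$ and $B$. Put $\Delta=\mathrm E_AF-\mathrm E_BF$ and $\Gamma=\operatorname{Cov}_AF+\operatorname{Cov}_BF$. Then*
$$\|\Delta\|\gtrsim\|A-B\|_F,\qquad\|\Gamma\|_F^2\lesssim d_*,\qquad\|\Gamma\|\lesssim\bar\sigma^2+1/\lambda.$$

*Proof.* *Step 1: the coefficients.* For finite $\sigma$, we have $K\le2\lambda$ and $u_1\ge u_*-K-1$. The choice of $q$ ensures that every high row has $u_j>u_*$. If $q>0$, it also gives $u_q\le u_*+2K$ and $e^{-(u_i-u_q)_+/2}\le q/i$ for all $i$.

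By (4) and (S.1), $\gamma_l\lessapprox q\,\omega_le^{-2u_l}$ for $l\le q$. Also $\omega_q\lesssim\omega_1$. Hence $p_{lj}\gtrapprox1/q$ for $j\le l\le q$.

Together with the definition of $\mathcal E_{jk}$ and $jv_j\le2$, this shows the following, for finite or infinite $\sigma$. Every quadratic block of $F$ is a sum of at most two terms $T(V,V)$ or $T(V^{\mathrm T},V^{\mathrm T})$ with coefficients $|\chi_{jkl}|\lessapprox1$.

*Step 2: the covariance.* It suffices to bound each block of $F$ separately. Write
$$T(V,V)=T(V_0,V_0)+T(V-V_0,V)+T(V_0,V-V_0).$$
By Lemmas S.3 and S.4(a), the last two terms have covariances of Frobenius norm $\mathsf o$. We may therefore take $\hat Z=Z$ in the quadratic blocks.

Distinct quadratic monomials in the independent entries of $Z$ are uncorrelated. Each occurs in at most two coordinates of a block. Moreover,
$$\kappa_j^2\sum_lp_{jl}p_{kl}\le2v_j,\qquad jv_j^2\le2v_j,\qquad\sum_{j\ge l}v_j^2\lesssim v_l.$$
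The covariance of each of $F^1,F^2,F^3$ is thus dominated by a diagonal matrix with entries $Cv_j$, where each $j$ occurs at most $j$ times. We have
$$\max_jv_j\le\bar\sigma^2+1/\lambda,\qquad\sum_jjv_j^2\lesssim1+\log\Big(1+\frac q{w\vee1}\Big)\lesssim d_*.$$

The low block exists only if $w\ge1$. It has at most $w^2$ coordinates and covariance $\preceq CI/w$, as required.

For the high block, $s(u_*,u_*-K-1)^2\le(K+2)^2e^{-2u_*}\lesssim1/m$. With (S.1), this gives $\omega_ls_{jl}^2\lesssim\omega_1/m$ and $\gamma_j\lesssim\omega_1$ for high $j$ and all $l$. Now write $W=G^{1/2}\{V_0+(V-V_0)\}\Omega^{-1/2}$, and note that $\|\Omega^{-1}\|\lesssim1/\omega_1$. On the high rows, the first term has covariance $\preceq CI/m$, and the second has covariance of Frobenius norm $\mathsf o$ by (S.2). Since $1/m\le\bar\sigma^2$, both bounds on $\Gamma$ follow.

*Step 3: linearization.* Define $\dot F$ by replacing each linear coordinate $X_{jk}$ by $H_{jk}$ and each $T(V,V)$ by $\mathrm E\{T(\dot V,V_0)+T(V_0,\dot V)\}$, and likewise for transposes. Lemmas S.3 and S.4 give $\|\Delta-\dot F\|\le\mathsf o\|\Xi\|_F$. In view of Lemma S.4(b), it remains to prove
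$$\|H\|_F+\lambda^{-4}\|\Xi\|_F\lesssim\|\dot F\|.\tag{S.7}$$
Put $h_j=H_{jj}$ and $e_{jl}=e_{jl}(h)$. We use $\mathrm EZ_{jk}Z_{j'k'}=(1_{j=j',k=k'}+1_{j=k',k=j'})/2$. Under the replacement above, both $\hat Z_{jl}\hat Z_{kl}$ and $\hat Z_{lj}\hat Z_{lk}$ become
$$\begin{cases}\frac12(1+1_{l=j}+1_{l=k})\,s[u_j,u_k;u_l]\,(s_{jl}^{-1}+s_{kl}^{-1})H_{jk},&k<j,\\-(1+1_{l=j})e_{jl},&k=j.\end{cases}\tag{S.8}$$
In the first case, the sign does not depend on $l$, and convexity of $s$ makes the modulus at least $\psi_{jl}|H_{jk}|/2$.

*Step 4: off-diagonal entries.* Let $k<j$. Since $\omega$ is nondecreasing,
$$\omega_ks_{kk}^2-\omega_js_{jj}^2\le\omega_k(s_{kk}^2-s_{jk}^2)+\omega_j(s_{jk}^2-s_{jj}^2).$$
Comparing (S.8) with the definition of $\gamma$ now gives
$$|\dot F^1_{jk}|\ge\kappa_j\theta_{jk}|H_{jk}|=\kappa_j|\Xi_{jk}|,\tag{S.9}$$
with derivatives in place of differences when $u_j=u_k$. Lemma S.1(b) gives $\kappa_j\gtrsim\lambda^{-4}$, so (S.9) controls the off-diagonal part of $\Xi$.

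For high and low rows, $|\dot F^0_{jk}|\gtrsim|H_{jk}|$. In the quadratic case this uses $\psi_{jl}\gtrsim1/K$ for $l\le q$.

A middle row has $v_j\ge1/(2j)$. Call it *light* if $j\pi_j\le\lambda^{-4}$, and *heavy* otherwise. A light row has $\kappa_j=\lambda$, so (S.3) and (S.9) control $H_{jk}$.

For a heavy row, (S.9) suffices unless $\kappa_j\theta_{jk}<1$. In that case (S.3) gives $\gamma_k/\gamma_j\lesssim\lambda^{20}$. For $l\in I_j$, we then have $p_{jl}\ge\lambda^{-11}/j$ and $p_{kl}\ge p_{jl}\gamma_j/\gamma_k\gtrsim\lambda^{-31}/j$. Hence $I_j\subset\mathcal E_{jk}$, and
$$|\dot F^2_{jk}|\ge v_j|I_j||H_{jk}|/4\gtrsim|H_{jk}|.$$

*Step 5: diagonal entries.* The linear coordinates of $F^0$ give $h_j$ directly. Its quadratic coordinates give $|h_j|\lesssim|\dot F^0_{jj}|+K\|h\|/\sqrt q$. Over the low rows, the squares of the last term add up to at most $\|h\|^2/K$.

For a light row, $\dot F^1_{jj}=-2\lambda\sum_l\bar p_{jl}e_{jl}$, and $\sum_l\bar p_{jl}\psi_{jl}\gtrsim1/\lambda$ by Lemma S.1(a). Thus $|h_j|\lesssim|\dot F^1_{jj}|+\lambda\sqrt{\pi_j}\|h\|$. The squares of the last term add up to at most $\|h\|^2/\lambda$.

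For a heavy row, $I_j\subset\mathcal E_{jj}$. If at least half of $I_j$ has $u_j-u_l>\lambda$, then $\psi_{lj}\lesssim1/\lambda$ for these indices. Averaging over them gives
$$h_j^2\lesssim\frac1j\sum_{l\in\mathcal E_{jj}}e_{jl}^2+\frac{\|h\|^2}{j\lambda^2}.$$
Otherwise, consider pairs $l\le l'$ in $I_j$ with $u_j-u_l\le\lambda$. Lemma S.1(c) and $l'\ge j/8$ give $l\in\mathcal E_{l'l'}$. We also have
$$|h_j|\le4\max(|e_{jl}|,|e_{jl'}|,|e_{l'l}|).$$
Indeed, suppose $h_j>0$. If $h_l\ge-h_j/2$, then $e_{jl}\ge h_j/4$, and likewise for $l'$. If neither holds, then $e_{l'l}<-h_j/2$. Averaging over the pairs gives
$$h_j^2\lesssim\frac1j\sum_{l\in\mathcal E_{jj}}e_{jl}^2+\frac1{j^2}\sum_{l'\le j}\sum_{l\in\mathcal E_{l'l'}}e_{l'l}^2.$$
The sum of $j^{-2}$ over middle rows $j\ge l'$ is $\lesssim v_{l'}$. By (S.8), $\sum_jv_j\sum_{l\in\mathcal E_{jj}}e_{jl}^2\le-\langle h,\dot F^3\rangle$. Adding the bounds for all rows yields
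$$\|h\|^2\le C\{\|\dot F\|^2+\|h\|\|\dot F\|+(\lambda^{-1}+K_0^{-1})\|h\|^2\},$$
where $C$ does not depend on $K_0$. Hence $\|h\|\lesssim\|\dot F\|$. Since $|\Xi_{jj}|\le2|h_j|$, (S.7) follows. ∎

*Proof of Theorem 1.* Consider two blocks with constant log-means $A$ and $B$. By Assumption 1, Lemma S.5 applies. Condition on a common frame returned by the pilot. If $\sigma^2<1/m$, no pilot is needed, and the conclusions of Lemma S.6 hold directly for $F=X$ because $d_*\asymp d\sigma^4$.

For the average $\xi$ of $N'$ independent centred copies of a vector $f$, Adamczak (2008, Theorem 4 and inequality (13)) gives
$$\|\xi\|\lesssim\sqrt{\frac{\mathrm E\|f\|^2+x\|\operatorname{Cov}f\|}{N'}}+\frac{x\log(eN')}{N'}\big\|\|f\|\big\|_{\psi_1}$$
with probability at least $1-4e^{-x}$, where $\|\cdot\|_{\psi_1}$ is the subexponential norm. Our features are polynomials of degree at most two in Gaussian variables. Hypercontractivity therefore bounds this norm by $C(\mathrm E\|f\|^2)^{1/2}$.

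Put $\xi_i=U_i-\Delta$. Since $N\ge\lambda^4$, for any fixed matrix $Q$,
$$\|Q\xi_i\|\lesssim N^{-1/2}\big(\|Q\Gamma^{1/2}\|_F+\sqrt t\,\|Q\Gamma^{1/2}\|\big)$$
except with probability $e^{-t}/200$. Apply this with $Q=\Delta^{\mathrm T}$ to both vectors, with $Q=\Gamma^{1/2}$ to $\xi_2$, and conditionally with $Q=\xi_2^{\mathrm T}$ to $\xi_1$. We obtain
$$\big|\langle U_1,U_2\rangle-\|\Delta\|^2\big|\le\frac{\|\Delta\|^2}2+\frac{C(\sqrt t\|\Gamma\|_F+t\|\Gamma\|)}N\le\frac{\|\Delta\|^2}2+\frac{C_1r_*}N.$$
In the last step, $t/\lambda\le1\lesssim r_*$ when $\sigma^2\ge1/m$, and $\|\Gamma\|\le2\bar\sigma^2$ otherwise.

Consequently, except with probability $e^{-t}/20$, the comparison does not flag if $A=B$, and it flags if $\|A-B\|_F\ge\delta$. There are at most $20n/L$ comparisons. With probability at least $1-\alpha$, all comparisons of these two kinds are correct.

On this event, each change point causes the block containing it to be flagged. Every flagged time is at distance less than $2N$ from some change point. Flags near the same change point are less than $4N$ apart, and flags near different change points are more than $6N$ apart. The clusters therefore correspond to the change points, with error less than $2N\le L/5$. ∎

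*Proof of Theorem 2.* If $\sigma=\infty$, replace it by a finite value with the same $r_*$. This only shrinks the parameter class.

*Step 1: reduction to a second moment.* Let $A_0=\bigoplus_{i=1}^{R+1}b_iI_{q_i}$, with all $b_i\ge1-\log\sigma$. The last block holds any unused dimensions and has $b_{R+1}=b_R+m$. Consider random perturbations
$$H=\bigoplus_i\epsilon_iS_i,\qquad S_i=S_i^{\mathrm T},\quad S_i^2=I,\quad q_i\epsilon_i^2=\delta^2/R\ \ (i\le R),\quad\epsilon_{R+1}=0.$$
Then $\|H\|_F=\delta$. In each construction below, $L\ge t$ and the signal condition make all $\epsilon_i$ smaller than any prescribed absolute constant.

Under the null hypothesis, the log-mean is always $A_0$. Under the alternative, it is $A_0+H$ on $(kL,(k+1)L]$ and $A_0$ elsewhere. Here $k$ is uniform on $\{1,\dots,M\}$, with $M=\lfloor n/L\rfloor-2\ge n/(4L)$. All these sequences belong to $\Theta(n,L,\delta,\sigma)$.

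Let $\Sigma_A=s(A,A)^2$, acting on all $m\times m$ matrices. An observation with log-mean $A$ is the symmetric part of the sum of independent matrices with laws $N(A,\Sigma_{A_0}/2)$ and $N(0,\Sigma_A-\Sigma_{A_0}/2)$. Reveal both matrices to the statistician.

Write $I+D=\Sigma_{A_0}^{-1/2}\Sigma_{A_0+H}\Sigma_{A_0}^{-1/2}$, and use primes for an independent copy of $H$. For one enlarged observation, the null expectation of the product of the two likelihood ratios is $e^\Psi$, where
$$\begin{aligned}\Psi&=2\sum_ie^{2b_i}\epsilon_i^2\operatorname{tr}(S_iS_i')-\tfrac12\log\det(I-4DD')\\&\le2\sum_ie^{2b_i}\epsilon_i^2\operatorname{tr}(S_iS_i')+2\operatorname{tr}(DD')+C\|DD'\|_F^2.\end{aligned}\tag{S.10}$$
It suffices to show $\mathrm Ee^{L\Psi}\le e^{t/4}$. Indeed, the likelihood ratio of the mixture then has second moment at most $1+e^{t/4}/M$. An estimator with error at most $\alpha$ would give, by Cauchy–Schwarz on the event $\{\hat J>0\}$,
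$$0.81\le(1-\alpha)^2\le\alpha(1+e^{t/4}/M)\le0.1+4e^{-3t/4}.$$
This is impossible because $e^t\ge30$.

Put
$$\beta_{ik}=\psi(b_i-b_k)\epsilon_i,\qquad\mathcal I_i=e^{2b_i}+\sum_kq_k\psi(b_i-b_k)^2\ge q_i/4.$$
On block $(i,k)$, the operator $D$ equals $g(\epsilon_iS_i,\epsilon_kS_k)$, where $g(x,y)=s(b_i+x,b_k+y)^2/s(b_i,b_k)^2-1$. Since the $S_i$ are involutions, this is exactly
$$g_0I+g_1S_i\otimes I+g_2I\otimes S_k+g_3S_i\otimes S_k.$$
Taylor's theorem, (4) and $\psi'(z)\lesssim\psi(-|z|)^2$ give
$$|g_1|\lesssim\beta_{ik},\qquad|g_2|\lesssim\beta_{ki},\qquad|g_0|+|g_3|\lesssim\beta_{ik}^2+\beta_{ki}^2.\tag{S.11}$$
Terms involving $S_{R+1}$ are absent.

*Step 2: the term $\bar\sigma^2t$.* Take $R=q_1=S_1=1$ and $b_1=1-\log\bar\sigma$. Then $\Psi\lesssim\delta^2\mathcal I_1\lesssim\delta^2/\bar\sigma^2$. This proves the claim when $\delta^2L\le c\bar\sigma^2t$. It also settles $m=1$, where $r_*\asymp\bar\sigma^2t$.

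*Step 3: the term $\sqrt{d_*t}$.* Suppose now that $m\ge2$ and $\delta^2L\le c\sqrt{d_*t}$. For $i\le R$, take $q_i$ even. Let the $S_i$ be independent conjugates of $\operatorname{diag}(I,-I)$ by Haar elements of $SO(q_i)$, with $\operatorname{tr}S_i=0$. All cross terms in $\operatorname{tr}(DD')$ then vanish. By (S.10) and (S.11),
$$\Psi\le\sum_{i\le R}\big\{\zeta_i\epsilon_i^2\operatorname{tr}(S_iS_i')+Cq_i\mathcal I_i\epsilon_i^4\big\},$$
for deterministic numbers $0\le\zeta_i\lesssim\mathcal I_i$.

A centred function on $SO(q)$ that is $b$-Lipschitz in Frobenius norm is subgaussian with variance proxy $Cb^2/q$ (Meckes, 2019, Chapter 5). The trace $\operatorname{tr}(S_iS_i')$ is centred and $2\sqrt{q_i}$-Lipschitz in the conjugating matrix. Hence
$$\log\mathrm Ee^{L\Psi}\lesssim L^2\sum_{i\le R}\mathcal I_i^2\epsilon_i^4\le\frac{L^2\delta^4}R\max_{i\le R}\Big(\frac{\mathcal I_i}{q_i}\Big)^2.\tag{S.12}$$

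If $m<4$ or $\sigma^2m<e^8$, then $d_*\lesssim\min(1,m^2\sigma^4)$. Take $R=1$, $q_1=2\lfloor m/2\rfloor$ and $b_1=1-\log\sigma$. Then $\mathcal I_1\lesssim\sigma^{-2}+m$, and the right side of (S.12) is $\lesssim L^2\delta^4/d_*$.

Otherwise, let $R\ge1$ be the largest integer with $2^{R+1}\le m$ and $\exp(8^R)\le\sigma^2m$. Then $R\asymp d_*$. Take
$$q_i=2^i\lfloor m2^{-R-1}\rfloor,\qquad b_i=1-\log\sigma+(i-1)2^R\qquad(i\le R).$$
We have $e^{2b_i}\lesssim m2^{-R}\lesssim q_i$. The blocks $k\le i$ contribute at most $2q_i$ to $\mathcal I_i$. The blocks $k>i$ contribute $\lesssim m4^{-R}\lesssim q_i$. Thus $\mathcal I_i\lesssim q_i$, and the right side of (S.12) is again $\lesssim L^2\delta^4/d_*$.

In both cases $\log\mathrm Ee^{L\Psi}\le t/4$ when $c$ is small enough. Since $r_*\le2\max(\sqrt{d_*t},\bar\sigma^2t)$, the theorem follows. ∎
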